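\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\spann}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
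\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{An Erd\H{o}s--P\'osa theorem for totally unimodular matrices\\
with ties to positive spanning sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Positive circuits of a matrix generalize both the directed cycles and the
minimal directed cuts of a digraph. We prove that there is a function $f$,
independent of the dimensions, such that every totally unimodular matrix either
has $k$ disjoint positive circuits or becomes acyclic after deleting at most
$f(k)$ columns. Dually, a totally unimodular matrix of full row rank either has
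$k$ Farkas certificates with disjoint supports or becomes a positive spanning
set after appending the negatives of at most $f(k)$ columns. This extends the
theorem of Reed, Robertson, Seymour and Thomas from digraphs to all regular
oriented matroids. Bounds for digraphs carry over with at most a logarithmic
loss, and with a constant loss when they are of order $k^p$ with $p>1$. Both
statements fail once elementary dependencies are allowed to have entries $\pm2$.
\end{abstract}

\paragraph{Keywords}
Positive spanning sets; Positive circuits; Totally unimodular matrices;
Erd\H{o}s--P\'osa property; Feedback sets; Dijoins.

\paragraph{2020 Mathematics Subject Classification}
05B35; 05C20; 05C70; 52C40.

\section{Introduction}
\label{sec:intro}

A matrix is a positive spanning set, or PSS, when every vector is a nonnegative
combination of its columns~\cite{Davis}. Such matrices provide the search
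directions of many derivative-free optimization methods~\cite{KLT}. Cornaz,
Kerleau and Royer~\cite{CKR} treat them as a linear-algebraic version of
strongly connected digraphs. They introduce acyclic matrices and circuit
matrices, and use them to build certificates for and against the positive
spanning property.

For digraphs, certificates do more than answer a yes-or-no question. By the
theorem of Lucchesi and Younger~\cite{LY}, disjoint directed cuts measure
exactly how far a connected digraph is from being strongly connected. By the
theorem of Reed, Robertson, Seymour and Thomas~\cite{RRST}, which settled
Younger's conjecture, disjoint directed cycles measure how far a digraph is
from being acyclic, up to a function that does not depend on its size. A
relation of the latter kind is called an Erd\H{o}s--P\'osa property. In the
language of~\cite{CKR}, the two theorems concern the same object, namely the
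positive circuits of a matrix. One is thus led to ask which matrices
satisfy such a relation.

The natural candidates are the totally unimodular matrices, which represent the
regular oriented matroids. For this class, Heuer, Steiner and
Wiederrecht~\cite{HSW} have studied the even cycle problem, but to our
knowledge the Erd\H{o}s--P\'osa property has not been established. The exact
packing theorem of Guenin and Thomas~\cite{GT} is confined to digraphs. The
unoriented problem was studied by Geelen and Kabell~\cite{GK}, and there the
property \emph{fails} for regular matroids: any two cuts of the complete graph
$K_n$ meet, while $n-1$ edges are needed to meet them all.

In this paper, we prove that positive circuits of totally unimodular matrices
have the Erd\H{o}s--P\'osa property. Let $\tau$ be the least number of columns
meeting all positive circuits, and let $\nu$ be the largest number of disjoint
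positive circuits. We show that if $\varphi\ge1$ is nondecreasing and all
digraphs with $\nu\ge1$ satisfy $\tau\le\nu\,\varphi(\nu)$, then all totally
unimodular matrices with $\nu\ge1$ satisfy
\[
  \tau\;\le\;6\,\nu\,\varphi(\nu)\,\log_2(2\nu).
\]
The logarithm is replaced by a constant for bounds of order $\nu^p$ with $p>1$.
The recent preprint~\cite{CILNS} on digraphs therefore yields a polynomial bound
for totally unimodular matrices. Our theorem also applies to fractional
packings, where it gives a nearly linear bound. By duality, disjoint Farkas
certificates control how far a totally unimodular matrix of full row rank is
from being a PSS.

The proof takes the two digraph theorems and Seymour's decomposition
theorem~\cite{Sey80} as inputs. Passing through that decomposition with small
replacement gadgets is a classical strategy~\cite{DK,Truemper}, and so is
centering a decomposition according to a packing~\cite{RS}. The specific
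difficulty is that circuits crossing a separation in different directions may
compete for the same columns. We show that a single gadget, compatible with both
cycles and cuts, captures this competition up to a constant factor.

Section~\ref{sec:digraphs} recalls the results on digraphs that we need.
Section~\ref{sec:unimod} introduces unimodular matrices and relates them to
digraphs. The main theorem is proved in Section~\ref{sec:main}.
Section~\ref{sec:apps} applies it to positive spanning sets and shows that its
hypothesis cannot simply be dropped.

\paragraph{Notations}
Bold lowercase and uppercase letters denote vectors and matrices, and $\ve_i$
denotes a coordinate vector. A matrix is identified with the indexed family of
its columns, so that equal columns count as distinct members. Unions of families
keep repeated vectors. The matrix $h\mD$ is obtained by listing every column of
$\mD$ exactly $h$ times. A \emph{dependency} of $\mD$ is a vector $\vx$ with
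$\mD\vx=\zero$. It is \emph{elementary} if it is nonzero with inclusion-wise
minimal support. A sum of vectors is \emph{conformal} if no two terms have
opposite signs in any coordinate. A \emph{signed sum} of a family is a
combination of all its members with coefficients $\pm1$. We use standard matroid
terminology~\cite{Oxley}.

\section{Packing and covering in digraphs}
\label{sec:digraphs}

Our digraphs are finite and may have parallel arcs. For a loopless digraph $G$,
let $\tau(G)$ be the least number of arcs meeting every directed cycle. Let
$\nu_h(G)$ be the largest number of directed cycles, with repetitions allowed,
that use each arc at most $h$ times. We write $\nu=\nu_1$, and
$\nu^*=\sup_h\nu_h/h$ for the fractional packing number.

\begin{theorem}
\label{th:cycles}
The following bounds hold for all loopless digraphs $G$ with a directed cycle.
\begin{enumerate}[(i)]
\item {\rm\cite{RRST}} There is a function $f_0$ such that
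$\tau(G)\le f_0(\nu(G))$.
\item {\rm\cite[Corollary 14.5]{CILNS}} The function $f_0$ can be taken to be a
polynomial.
\item {\rm\cite{Sey95}} There is a constant $C_0$ such that
$\tau(G)\le C_0\,k\log_2(2k)\log_2\log_2(4k)$, where $k=\nu^*(G)$.
\end{enumerate}
\end{theorem}

These results are usually stated for vertices. The arc versions follow by
applying them to the line digraph (see also~\cite{HU}). Statement (ii) comes
from a preprint, and we use it only where a polynomial bound is claimed.

A \emph{directed cut} is a nonempty set formed by all the arcs leaving a vertex
set that no arc enters. For directed cuts, packing and covering numbers agree.

\begin{theorem}[Lucchesi and Younger~\cite{LY}]
\label{th:LY}
In a connected digraph, the largest number of pairwise disjoint directed cuts
equals the least number of arcs meeting all directed cuts.
\end{theorem}

\section{Unimodular matrices}
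\label{sec:unimod}

We first extend the parameters of Section~\ref{sec:digraphs} to matrices. We
then describe the matrices that come from digraphs.

\subsection{Definitions and basic properties}

\begin{definition}[Positive circuit and feedback set]
A \emph{positive circuit} of $\mD$ is the support of a nonnegative elementary
dependency. The matrix is \emph{acyclic} if its only nonnegative dependency is
$\zero$. A \emph{feedback set} is a set of columns whose deletion leaves an
acyclic matrix.

We let $\tau(\mD)$ be the least size of a feedback set, and $\nu(\mD)$ the
largest number of pairwise disjoint positive circuits. Finally,
$\nu_h(\mD)=\nu(h\mD)$ and $\nu^*(\mD)=\sup_h\nu_h(\mD)/h$.
\end{definition}

Apart from zero columns, positive circuits are the circuit matrices
of~\cite{CKR}. Every dependency is a conformal sum of elementary ones, so a
matrix is acyclic exactly when it has no positive circuit.

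Throughout, a \emph{packing number} $\mu$ means one of
$\nu,\nu_2,\nu_3,\dots$ or $\nu^*$. Each of them is at least $\nu$, vanishes on
acyclic matrices, and is at least $1$ on all other matrices. Each is also
monotone and superadditive: if $\mD_1,\dots,\mD_r$ are disjoint subfamilies of
$\mD$, then
\begin{equation}
\label{eq:super}
  \mu(\mD_1)+\dots+\mu(\mD_r)\le\mu(\mD).
\end{equation}

\begin{definition}[Unimodular family]
A matrix, or a family of vectors, is \emph{unimodular} if each of its elementary
dependencies is a multiple of a vector with entries in $\{0,\pm1\}$.
\end{definition}

This property is preserved by deleting, repeating or negating columns. The next
proposition gathers classical facts; see~\cite{Tutte},
\cite[Chapters 19 and 21]{Schrijver} and~\cite[Chapters 6 and 10]{Oxley}.

\begin{proposition}
\label{prop:facts}
A matrix is unimodular if and only if it has the same dependencies as a totally
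unimodular matrix. Moreover, if $\mD$ is unimodular, the following hold.
\begin{enumerate}[(i)]
\item Every integral dependency is a conformal sum of elementary dependencies
with entries in $\{0,\pm1\}$.
\item Every linearly independent set of columns extends to a basis of the lattice
generated by the columns.
\item Any matrix whose dependencies form the row space of $\mD$ is unimodular.
\item Any unimodular matrix with the same matroid as $\mD$ has the same
dependencies as $\mD$, after negating some columns.
\end{enumerate}
\end{proposition}

In a unimodular family, nonzero parallel vectors are equal up to sign, and a
plane contains vectors in at most three directions. A set
$\{\pm\va,\pm\vb,\pm(\va+\vb)\}$ with $\va,\vb$ independent will be called a
\emph{hexagon}. Two vectors of a hexagon are \emph{neighbors} if their
difference belongs to the hexagon.

Given $\vt\ne\zero$, a \emph{$\vt$-path} of a matrix is a set of columns whose
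sum is $\vt$. Menger's theorem extends to such paths~\cite{Minty}.

\begin{lemma}
\label{le:menger}
If $\mX\cup\{\vt\}$ is unimodular, the largest number of disjoint $\vt$-paths
of $\mX$ equals the least number of columns meeting all of them.
\end{lemma}
\begin{proof}
We may assume that $[\mX\ \ \vt]$ is totally unimodular. The dual linear
programs
\[
 \max\{\lambda:\mX\vx=\lambda\vt,\ \zero\le\vx\le\one\}
 \quad\text{and}\quad
 \min\{\one^\top\vw:\vt^\top\vy=1,\ \vw\ge\mX^\top\vy,\ \vw\ge\zero\}
\]
then have integral optimal solutions, with a common value $\lambda$. By
Proposition~\ref{prop:facts}(i), the support of $\vx$ contains $\lambda$
disjoint $\vt$-paths. The support of $\vw$ has size at most $\lambda$, and it
meets every $\vt$-path since $\vw$ sums to at least $\vt^\top\vy=1$ on such a
path.
\end{proof}

\subsection{Connection with digraphs}

\begin{definition}[Graphic and cographic matrices]
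Let the columns of $\mD$ be indexed by the arcs of a connected digraph $H$. The
matrix is \emph{graphic} if its dependencies form the null space of the
incidence matrix of $H$. It is \emph{cographic} if they form the row space of
that matrix.
\end{definition}

Both types are unimodular, and the network matrices used in~\cite{CKR} are
graphic. Positive circuits are the directed cycles of $H$ in the graphic case,
and its minimal directed cuts in the cographic case.

Equivalently, $\mD$ is cographic when its dependencies are generated by the
\emph{conservation laws}: at each vertex, the vectors of the entering arcs and
those of the leaving arcs have the same sum. Negating, repeating or deleting a
column then amounts to reversing, subdividing or contracting an arc. In
particular, these operations preserve cographic matrices.

\begin{definition}[Core and split]
A \emph{core} is a unimodular set $\cK$ of nonzero vectors with $\cK=-\cK$. A
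subspace $\LL$ is \emph{full} in $\cK$ if it is $\{\zero\}$, a line containing a
vector of $\cK$, or a plane containing a hexagon of $\cK$.

A \emph{split} of $\cK$ is a partition into two parts whose spans
$\WW_1,\WW_2$ are proper subspaces of $\spann(\cK)$ and satisfy
$\dim(\WW_1\cap\WW_2)\le2$. This dimension is the \emph{order} of the split.
\end{definition}

We use Seymour's theorem~\cite{Sey80} in the following form. A regular matroid
with rank function $r$ and ground set $E$ is graphic, cographic or isomorphic
to $R_{10}$, unless there is a partition $(X,Y)$ of $E$ and $j\in\{0,1,2\}$ with
\begin{equation}
\label{eq:sep}
  r(X)+r(Y)-r(E)\le j\quad\text{and}\quad |X|,|Y|\ge2^j .
\end{equation}
The matroid $R_{10}$ has rank $5$ and no circuit of size $3$.

\begin{proposition}
\label{prop:basic}
Let $\cK$ be a core without a split, and let $\cK^+$ contain one vector from each
pair of opposite vectors. One of the following holds.
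\begin{enumerate}[(i)]
\item $\cK^+$ is graphic.
\item $\cK^+$ is cographic of rank at least $3$, and each hexagon of $\cK$ consists,
up to sign, of the vectors of the three arcs at a vertex of degree three.
\item $\cK$ has rank $5$ and contains no hexagon.
\end{enumerate}
\end{proposition}
\begin{proof}
The matroid of $\cK^+$ is simple and regular. Suppose that \eqref{eq:sep} holds.
As there is no split, one part is spanning, so the other has rank at most $j$.
That part then has at most $2^j-1$ elements, a contradiction. By Seymour's
theorem and Proposition~\ref{prop:facts}(iv), we may thus assume that $\cK^+$ is
cographic, with digraph $H$, and is not graphic. Its rank is then at least $3$.

Since the matroid is simple, $H$ has no cut of size one or two, so all degrees
are at least $3$. A hexagon corresponds to a cut of three arcs, with sides $S$
and $S'$. Suppose that neither side is a single vertex of degree three. Then
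both sides induce an undirected cycle. Indeed, a side with $s\ge2$ vertices
induces at least $(3s-3)/2>s-1$ arcs, and a side with one vertex has a loop.

Let $X$ be the set of arcs induced by $S$, and $Y$ the set of the other arcs.
These sets share at most three vertices, so $r(X)+r(Y)-r(E)\le2$ in the cycle
matroid of $H$. This quantity is the same in the dual matroid. Neither $X$ nor
$Y$ is spanning in the dual, because the complement of each contains a cycle.
We obtain a split of $\cK$, a contradiction.
\end{proof}

\section{Packing and covering positive circuits}
\label{sec:main}

The proof of our main result has two steps. We first arrange a unimodular
matrix into branches around a core without a split, so that each branch has at
most half of the packing number. Once the branches have been made acyclic by
induction, we replace each of them with a gadget.

\subsection{Star decompositions}

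We need to add vectors to the subspace along which a family separates. The
possibility of doing so underlies the theory of $3$-sums~\cite{Oxley,Sey80}; we
include a proof of the signed version used here.

Let $\LL$ be a subspace, and let $\cP$ be an inclusion-wise minimal subfamily of
a family $\cU$ such that $\spann(\cP)\cap\LL\ne\{\zero\}$. By minimality, $\cP$ is
independent and $\spann(\cP)\cap\LL$ is a line, whose nonzero vectors involve all
members of $\cP$. We call such a line a \emph{port} of $\cU$ in $\LL$.

\begin{lemma}
\label{le:fill}
Let $\cU=\cU_1\cup\cU_2$ be unimodular, and let
$\LL=\spann(\cU_1)\cap\spann(\cU_2)$. Suppose either that $\LL$ is a line, or that
it is a plane in which each $\cU_j$ has at least three ports. Then $\LL$ contains a
set $\cT$, respectively a pair of opposite nonzero vectors or a hexagon, such
that $\cU\cup\cT$ is unimodular.
\end{lemma}
\begin{proof}
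Let $\cP\subset\cU_j$ define a port, and let $\vv\neq\zero$ lie on that port.
Suppose that $\vv$ is also a combination, with nonzero coefficients, of an
independent family $\cS\subset\cU_{3-j}$. The spans of $\cP$ and $\cS$ meet only in
the port. Hence
\begin{equation}
\label{eq:elem}
 \text{the two expressions of $\vv$ give an elementary dependency on }\cP\cup\cS .
\end{equation}
Such a family $\cS$ always exists, so the port is spanned by a signed sum of $\cP$.
Let $\cT_j$ be the set of all signed sums obtained in this way from $\cU_j$,
together with their negatives.

Let $\Lambda$ be the lattice generated by $\cU$. By
Proposition~\ref{prop:facts}(ii), every vector of $\cT_j$ is primitive in
$\Lambda\cap\LL$. If $\LL$ is a line, this gives $\cT_1=\cT_2$.

Suppose that $\LL$ is a plane, and compute determinants in a basis of
$\Lambda\cap\LL$. If $\vt\in\cT_1$ and $\vt'\in\cT_2$ are not parallel, the
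families defining them have an independent union.
Proposition~\ref{prop:facts}(ii) then shows that $\vt,\vt'$ form a basis of
$\Lambda\cap\LL$. Consequently,
\begin{equation}
\label{eq:det}
 |\det(\vt,\vt')|\le1\qquad\text{for all }\vt\in\cT_1,\ \vt'\in\cT_2 .
\end{equation}
If two vectors of $\cT_1$ had a determinant of absolute value at least $2$, each
vector of $\cT_2$ would have determinant $\pm1$ with both of them. This would
leave at most two directions for $\cT_2$. Thus nonparallel vectors of $\cT_1$ have
determinant $\pm1$, and $\cT_1$ is a hexagon. Now \eqref{eq:det} gives
$\cT_2\subset\cT_1$, and again $\cT_1=\cT_2$.

Set $\cT=\cT_1$ and take $\vt\in\cT$. To prove that $\cU\cup\{\vt\}$ is
unimodular, write $\vt$ as a combination, with nonzero coefficients, of an
independent family $\cS\subset\cU$. We must show that these coefficients are
$\pm1$. If $\cS$ lies in a single $\cU_j$, this follows from \eqref{eq:elem},
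since $\vt\in\cT_{3-j}$.

Otherwise, $\vt=\vv_1+\vv_2$, where $\vv_j\neq\zero$ is the contribution of
$\cS_j=\cS\cap\cU_j$. Both $\vv_1$ and $\vv_2$ lie in $\LL$. As $\cS$ is
independent, the subspaces $\spann(\cS_j)\cap\LL$ are distinct lines. Each $\cS_j$
therefore defines a port, and $\vv_j=\alpha_j\vt_j$ for a signed sum
$\vt_j\in\cT$ of $\cS_j$. Since $\vt,\vt_1,\vt_2$ belong to a hexagon,
$\alpha_j=\pm1$.

Adding $\vt$ to $\cU_1$ preserves the hypotheses and the set $\cT$. We may thus add
all the vectors of $\cT$ in turn.
\end{proof}

\begin{lemma}
\label{le:ports}
Let $(\cK_1,\cK_2)$ be a split of minimum order of a core $\cK$, with spans
$\WW_1,\WW_2$. If $\LL=\WW_1\cap\WW_2$ is a plane, then each $\cK_j$ has at least
three ports in $\LL$.
\end{lemma}
\begin{proof}
Suppose that the ports of $\cK_1$ are among $\R\va$ and $\R\vb$, for some basis
$\va,\vb$ of $\LL$. No circuit of the matroid of $\cK_1\cup\{\va,\vb\}$ contains
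both $\va$ and $\vb$, since its other members would define another port. The
two vectors are therefore in different components of this matroid. Hence
$\WW_1=\VV_a\oplus\VV_b$, with $\va\in\VV_a$, $\vb\in\VV_b$ and
$\cK_1\subset\VV_a\cup\VV_b$.

Since $\WW_1\not\subset\WW_2$, we have $\dim\WW_1\ge3$, and we may assume that
$\dim\VV_a\ge2$. Moreover,
\[
 \VV_a\cap(\VV_b+\WW_2)=\VV_a\cap(\VV_b+\LL)=\R\va .
\]
In particular, $\VV_b+\WW_2$ is a proper subspace of $\spann(\cK)$. Thus
$\cK_1\cap\VV_a$ and its complement in $\cK$ form a split of order at most $1$, a
contradiction.
\end{proof}

We can now introduce the decomposition.

\begin{definition}[Star]
\label{de:star}
A \emph{star} of $\mD$ consists of a core $\cK$ with span $\WW$, a partition of
$\mD$ into \emph{branches} $\mD_1,\dots,\mD_r$, and subspaces
$\LL_1,\dots,\LL_r$ that are full in $\cK$, such that
\begin{enumerate}[(i)]
\item $\mD\cup\cK$ is unimodular;
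\item if $\vv_i\in\spann(\mD_i)$ for all $i$ and $\sum_i\vv_i\in\WW$, then
$\vv_i\in\LL_i$ for all $i$.
\end{enumerate}
The star is \emph{reduced} if $\cK$ has no split and, when $\dim\WW\ge3$, no plane
occurs twice among $\LL_1,\dots,\LL_r$.
\end{definition}

Deleting columns from the branches of a reduced star leaves a reduced star.

\begin{proposition}
\label{prop:star}
Let $\mu$ be a packing number. Every unimodular matrix $\mD$ without zero columns
has a reduced star such that $\mu(\mD_i)\le\mu(\mD)/2$ for all $i$.
\end{proposition}
\begin{proof}
Call a subfamily \emph{light} if its packing number is at most $\mu(\mD)/2$. By
\eqref{eq:super}, one of any two disjoint subfamilies is light. A star with light
branches exists: let each column be a branch, and let $\cK$ consist of the
columns and their negatives. Among all such stars, choose one that minimizes
$\dim\WW$ and then $r$.

Suppose that $\cK$ has a split. Take one of minimum order, with parts
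$\cK_1,\cK_2$ and spans $\WW_1,\WW_2$, and set $\LL=\WW_1\cap\WW_2$. Each $\LL_i$
lies in $\WW_1$ or in $\WW_2$. For a plane, this holds because two of any three
vectors of $\cK$ lie in the same part. We can therefore partition the indices
into sets $I_1,I_2$ such that $\LL_i\subset\WW_j$ for $i\in I_j$. Let
$\mD^j=\bigcup_{i\in I_j}\mD_i$, and assume by symmetry that $\mD^2$ is light.

By Definition~\ref{de:star}(ii), the spans of $\cU_1=\mD^1\cup\cK_1$ and
$\cU_2=\mD^2\cup\cK_2$ meet exactly in $\LL$. A port of $\cK_j$ is a port of
$\cU_j$. Lemmas~\ref{le:fill} and~\ref{le:ports} thus provide a set $\cT$ such
that $\mD\cup\cK\cup\cT$ is unimodular and $\LL$ is full in $\cK\cup\cT$. If
$\LL=\{\zero\}$, we take $\cT=\emptyset$.

Consider the core $(\cK\cup\cT)\cap\WW_1$, the branches $\mD_i$ for $i\in I_1$
with their subspaces, and the branch $\mD^2$ with subspace $\LL$. To check
condition (ii), let $\sum_i\vv_i\in\WW_1$ with $\vv_i\in\spann(\mD_i)$. Then
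$\vv_i\in\LL_i$ for all $i$, so $\sum_{i\in I_2}\vv_i$ lies in both $\WW_2$ and
$\WW_1$. We have found a star with light branches and a core of smaller rank,
a contradiction.

Suppose next that $\dim\WW\ge3$ and that $\LL_1=\LL_2$ is a plane. If
$\mD_1\cup\mD_2$ is light, merging these branches decreases $r$. Otherwise, the
union $\mD'$ of the other branches is light. The core $\cK\cap\LL_1$ and the
branches $\mD_1,\mD_2,\mD'$, all with subspace $\LL_1$, then form a star with a
core of smaller rank. Both cases contradict our choice.
\end{proof}

\subsection{Replacing an acyclic branch}

We now study the paths that a branch can supply simultaneously. In the next
three lemmas, $\cT$ is a hexagon and $\mX$ is a matrix such that $\mX\cup\cT$ is
unimodular.

\begin{lemma}
\label{le:decomp}
Let $\vs,\vs'\in\cT$ be neighbors, let $p,q\ge0$ be integers, and let $\vz$ be an
integral vector with $\mX\vz=p\vs+q\vs'$. Then $\vz$ is a conformal sum of
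vectors with entries in $\{0,\pm1\}$, of which $p$ have image $\vs$ under $\mX$,
$q$ have image $\vs'$, and the others have image $\zero$.
\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:facts}(i) to the dependency $(\vz,p,q)$ of
$[\mX\ \ {-\vs}\ \ {-\vs'}]$. It suffices to show that no term uses both of the
last two columns. Otherwise, $\vs+\vs'$ is a signed sum of a nonempty family
$\cP\subset\mX$ such that $\cP\cup\{\vs\}$ is independent. The vector
$\vs'-\vs=(\vs+\vs')-2\vs$ belongs to $\cT$, and it has coefficient $-2$ on $\vs$
in this independent family. This contradicts unimodularity.
\end{proof}

\begin{lemma}
\label{le:exchange}
Let $\vt,\vt'\in\cT$ be neighbors, and let $p\le q$. Suppose that we are given $p$
disjoint $\vt$-paths and $q$ disjoint $\vt'$-paths of $\mX$, where paths of
different types may intersect. Then their union contains $p$ $\vt$-paths and
$q-p$ $\vt'$-paths that are all pairwise disjoint.
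\end{lemma}
\begin{proof}
Let $\vx$ and $\vx'$ be the characteristic vectors of the unions of the two
collections. Then
\[
 \mX(\vx-\vx')=p(\vt-\vt')+(q-p)(-\vt'),
\]
and $\vt-\vt'$ and $-\vt'$ are neighbors. Apply Lemma~\ref{le:decomp} to
$\vx-\vx'$, and let $\vz$ be the sum of the terms with image $\vt-\vt'$. The
vector $\vx'+\vz$ is integral and lies coordinatewise between $\vx'$ and $\vx$. It
is thus the characteristic vector of a subset of the given paths' union. Its
image is $p\vt+(q-p)\vt'$, and a second application of Lemma~\ref{le:decomp}
concludes the proof.
\end{proof}

\begin{lemma}
\label{le:route}
Suppose that $\mX$ is acyclic, and let $\va,\vb,\vc\in\cT$ satisfy $\vc=\va+\vb$.
\begin{enumerate}[(i)]
\item Every $\va$-path is disjoint from every $\vb$-path.
\item Suppose that $\mX$ has $\alpha$ disjoint $\va$-paths, $\beta$ disjoint
$\vb$-paths and $\gamma\ge\beta$ disjoint $\vc$-paths. If $p,q\ge0$ are integers
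with
\[
 p\le\alpha,\qquad q\le\gamma-\beta,\qquad p+q\le\max\{\alpha,\gamma-\beta\},
\]
then $\mX$ has $p$ $\va$-paths, $q$ $\vc$-paths and $\beta$ $\vb$-paths that are
all pairwise disjoint.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(i)} If $\vx$ is the sum of the characteristic vectors of the two paths,
then $(\vx,1)$ is a nonnegative dependency of $[\mX\ \ {-\vc}]$. Since $\mX$ is
acyclic, every term of the decomposition in Proposition~\ref{prop:facts}(i) uses
the last column. There is thus a single term, and $\vx$ has entries in $\{0,1\}$.

\emph{(ii)} As $\vb$ and $\vc$ are neighbors, Lemma~\ref{le:exchange} gives
$\beta$ $\vb$-paths and $\gamma-\beta$ $\vc$-paths that are pairwise disjoint. We
keep these $\vb$-paths, which also avoid all $\va$-paths by (i). The vectors $\va$
and $\vc$ are neighbors as well. If $\alpha\le\gamma-\beta$, apply
Lemma~\ref{le:exchange} to $p$ of the $\va$-paths and to the $\gamma-\beta$
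$\vc$-paths just obtained. Otherwise, apply it to $q$ of these $\vc$-paths and to
all $\alpha$ $\va$-paths. In both cases, we obtain the required paths, and they
avoid the $\vb$-paths that were kept.
\end{proof}

Consider now a star in which every branch is acyclic. Fix a branch $\mD_i$. For
$\vt\in\cK\cap\LL_i$, let $\lambda_i(\vt)$ be the largest number of disjoint
$\vt$-paths of $\mD_i$. By acyclicity, the vectors $\vt$ with $\lambda_i(\vt)>0$
admit no nonzero nonnegative dependency.

If $\LL_i$ is a line, we can therefore write $\cK\cap\LL_i=\{\pm\va\}$ with
$\lambda_i(-\va)=0$. If $\LL_i$ is a plane, these vectors are among three
consecutive vectors $\va,\vc,\vb$ of the hexagon, where $\vc=\va+\vb$. We then
set
\[
 \alpha=\lambda_i(\va),\qquad\beta=\lambda_i(\vb),\qquad\gamma=\lambda_i(\vc),
\]
and choose the labels so that $\alpha\ge\beta$. Joining $\va$-paths to
$\vb$-paths gives $\gamma\ge\beta$, by Lemma~\ref{le:route}(i).

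\begin{definition}[Gadget and model]
\label{de:gadget}
The \emph{gadget} $\mR_i$ of the branch $\mD_i$ is empty if $\LL_i=\{\zero\}$, and
consists of $\lambda_i(\va)$ copies of $\va$ if $\LL_i$ is a line. If $\LL_i$ is a
plane, we add a new coordinate direction $\vg_i$ to the space, and $\mR_i$
consists of the following columns:
\[
\begin{array}{l|cccc}
\text{column}&\vg_i&\va-\vg_i&\vc-\vg_i&\vb\\ \hline
\text{number of copies}&\max\{\alpha,\gamma-\beta\}&\alpha&\gamma-\beta&\beta
\end{array}
\]
The \emph{model} of the star is the matrix $\mR=[\mR_1\ \cdots\ \mR_r]$.
\end{definition}

\begin{example}
Let a branch consist of the three columns $\vv$, $\va-\vv$ and $\vc-\vv$, with
$\vv\notin\WW$. It has one $\va$-path and one $\vc$-path, and both use $\vv$.
Replacing it by the two columns $\va$ and $\vc$ could create disjoint circuits
that do not exist in $\mD$. Here $\alpha=\gamma=1$ and $\beta=0$, so the gadget
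reproduces the branch and keeps this conflict.
\end{example}

The next result explains the requirement that the star be reduced.

\begin{proposition}
\label{prop:type}
The model of a reduced star with acyclic branches is graphic, or cographic, or a
unimodular matrix of rank at most $5$. In the last case, no $\LL_i$ is a plane.
\end{proposition}
\begin{proof}
We follow the three cases of Proposition~\ref{prop:basic}.

In case (i), we may identify the vectors of $\cK$ with vectors $\ve_v-\ve_u$,
where $u,v$ are vertices of a digraph. For each plane $\LL_i$, there are vertices
$x,y,z$ with $\vc=\ve_z-\ve_x$ and $\{\va,\vb\}=\{\ve_y-\ve_x,\ve_z-\ve_y\}$.
Add a new vertex $w$. Identify $\vg_i$ with $\ve_w-\ve_x$ if $\va=\ve_y-\ve_x$,
and with $\ve_z-\ve_w$ otherwise. Then $\va-\vg_i$ and $\vc-\vg_i$ are also
vectors of arcs. Each new vertex contributes an independent direction, so $\mR$
is graphic.

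In case (ii), the planes $\LL_i$ are distinct, and therefore correspond to
distinct vertices of degree three. We treat them one at a time. After reversing
arcs if necessary, such a vertex has an entering arc with vector $\vc$ and two
leaving arcs with vectors $\va$ and $\vb$. Replace it by three vertices
$v_a,v_b,v_c$, each incident to the corresponding arc. Add the arcs
\[
 (v_c,v_a),\quad(v_c,v_b),\quad(v_b,v_a)
 \qquad\text{with vectors}\qquad
 \vg_i,\quad\vc-\vg_i,\quad\va-\vg_i .
\]
The conservation law holds at all three vertices. We have added three columns
and increased the rank by one, so the space of dependencies gains two
dimensions. So does the space generated by the conservation laws, since the
digraph remains connected and has two more vertices. The enlarged family is thus
cographic. In the end, $\mR$ is obtained by negating, repeating and deleting
columns of a cographic family.

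In case (iii), no $\LL_i$ is a plane, and all columns of $\mR$ belong to $\cK$.
\end{proof}

We now compare a matrix with its model.

\begin{proposition}
\label{prop:compare}
Let $\mR$ be the model of a reduced star of $\mD$ with acyclic branches. For every
packing number $\mu$,
\[
 \mu(\mR)\le\mu(\mD)\qquad\text{and}\qquad\tau(\mD)\le4\,\tau(\mR).
\]
If no $\LL_i$ is a plane, then $\tau(\mD)\le\tau(\mR)$.
\end{proposition}
\begin{proof}
For the first inequality, it suffices to prove that $\nu(h\mR)\le\nu(h\mD)$ for
all $h$. Take $k$ disjoint positive circuits of $h\mR$. Since $\mR$ is unimodular
by Proposition~\ref{prop:type}, each circuit sums to $\zero$.

Suppose that $\LL_i$ is a plane. Looking at the coordinate $\vg_i$, we see that the
part of each circuit in $h\mR_i$ can be partitioned into sets of the forms
\[
 \{\vg_i,\va-\vg_i\},\qquad\{\vg_i,\vc-\vg_i\},\qquad\{\vb\}.
\]
Over all $k$ circuits, let $p$ and $q$ be the numbers of sets of the first two
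forms. Then $p\le h\alpha$, $q\le h(\gamma-\beta)$ and
$p+q\le h\max\{\alpha,\gamma-\beta\}$, and there are at most $h\beta$ sets of the
third form. By Lemma~\ref{le:route}(ii), applied to $h\mD_i$ with parameters
$h\alpha,h\beta,h\gamma$, we can replace all these sets by disjoint paths of
$h\mD_i$ with the same sums.

If $\LL_i$ is a line, we likewise replace the copies of $\va$ by disjoint
$\va$-paths. We obtain $k$ disjoint nonempty subfamilies of $h\mD$ that sum to
$\zero$. Each contains a positive circuit, which proves the first inequality.

For the second inequality, let $\cF$ be a minimum feedback set of $\mR$, and let
$\cF_i=\cF\cap\mR_i$. Call $\vt\in\cK\cap\LL_i$ \emph{blocked} in branch $i$ if
$\mR_i\setminus\cF_i$ has no $\vt$-path. For each blocked vector $\vt$, use
Lemma~\ref{le:menger} to delete $\lambda_i(\vt)$ columns of $\mD_i$ that meet all
its $\vt$-paths.

If $\LL_i$ is a line, at most $|\cF_i|$ columns are deleted. If it is a plane,
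only $\va$, $\vb$ and $\vc$ can contribute, and we bound their contributions as
follows.
\begin{itemize}
\item If $\vb$ is blocked, $\cF_i$ contains all copies of $\vb$, so
$\beta\le|\cF_i|$.
\item If $\va$ is blocked, $\cF_i$ contains all copies of $\vg_i$ or all copies of
$\va-\vg_i$, so $\alpha\le|\cF_i|$.
\item Suppose that $\vc$ is blocked. If $\cF_i$ contains all copies of $\vg_i$, then
$\gamma\le(\gamma-\beta)+\alpha\le2|\cF_i|$. Otherwise, $\cF_i$ contains all
copies of $\vc-\vg_i$. Since $\vc=\vg_i+(\va-\vg_i)+\vb$, it also contains all
copies of $\va-\vg_i$ or all copies of $\vb$. Hence
$|\cF_i|\ge(\gamma-\beta)+\beta=\gamma$.
\end{itemize}
In total, at most $4|\cF|$ columns are deleted, and at most $|\cF|$ if there is no
plane.

It remains to show that no positive circuit of $\mD$ survives. Suppose that one
does, and let $\vv_i$ be the sum of its columns in $\mD_i$. Then
$\sum_i\vv_i=\zero$, so $\vv_i\in\LL_i$ for all $i$. Since the branches are
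acyclic, some $\vv_i$ is nonzero.

If $\LL_i$ is a plane, write $\vv_i=p\vs+q\vs'$, where $\vs,\vs'$ are neighbors in
its hexagon and $p,q\ge0$. These coefficients are integers by
Proposition~\ref{prop:facts}(ii). By Lemma~\ref{le:decomp}, the circuit contains
$p$ $\vs$-paths and $q$ $\vs'$-paths of $\mD_i$. These paths have survived, so
$\vs$ is not blocked if $p>0$, and $\vs'$ is not blocked if $q>0$. Therefore
$\vv_i$ is a nonnegative combination of columns of $\mR_i\setminus\cF_i$. The
same holds if $\LL_i$ is a line, using Proposition~\ref{prop:facts}(i) in place of
Lemma~\ref{le:decomp}.

Adding these combinations gives a nonzero nonnegative dependency of
$\mR\setminus\cF$. This contradicts the choice of $\cF$.
\end{proof}

\subsection{From digraphs to unimodular matrices}

We are now in a position to prove our main result.

\begin{theorem}
\label{th:main}
Let $\mu$ be a packing number, and let $\varphi:[1,\infty)\to[1,\infty)$ be
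nondecreasing. Suppose that $\tau(G)\le\mu(G)\,\varphi(\mu(G))$ for every loopless
digraph $G$ with a directed cycle. Then every unimodular matrix $\mD$ with
$k=\mu(\mD)\ge1$ satisfies
\[
 \tau(\mD)\;\le\;6k\sum_{j=0}^{\lfloor\log_2k\rfloor}\varphi(k/2^j)
 \;\le\;6k\,\varphi(k)\log_2(2k).
\]
\end{theorem}
\begin{proof}
Let $\Phi(k)$ denote the sum in the statement, and set $\Phi(k)=0$ for $k<1$. The
function $\Phi$ is nondecreasing, and $\Phi(k)=\varphi(k)+\Phi(k/2)$ for $k\ge1$.
We prove that $\tau(\mD)\le6\mu(\mD)\Phi(\mu(\mD))$ by induction on the number of
columns. This is clear for acyclic matrices, so let $k=\mu(\mD)\ge1$.

Deleting a zero column decreases $\tau$ by $1$ and $\mu$ by at least $1$. We may
thus assume that there is no zero column, and take the star given by
Proposition~\ref{prop:star}. Each branch satisfies $\mu(\mD_i)\le k/2$, so it is a
proper subfamily of $\mD$. By induction and \eqref{eq:super}, all branches can be
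made acyclic by deleting at most
\[
 \sum_i6\,\mu(\mD_i)\,\Phi(k/2)\;\le\;6k\,\Phi(k/2)
\]
columns.

Let $\mD'$ be the remaining matrix, and let $\mR$ be the model of its star. This
model has no zero column, and $\mu(\mR)\le k$ by Proposition~\ref{prop:compare}.
We distinguish the cases of Proposition~\ref{prop:type}.
\begin{itemize}
\item If $\mR$ is graphic, our hypothesis gives $\tau(\mR)\le k\varphi(k)$. Hence
$\tau(\mD')\le4k\varphi(k)$.
\item If $\mR$ is cographic, Theorem~\ref{th:LY} gives $\tau(\mR)=\nu(\mR)\le k$.
Hence $\tau(\mD')\le4k$.
\item In the last case, positive circuits of $\mR$ have at most six columns. The
union of a maximal packing is a feedback set, and no $\LL_i$ is a plane. Hence
$\tau(\mD')\le\tau(\mR)\le6k$.
\end{itemize}
In every case, $\tau(\mD)\le6k\Phi(k/2)+6k\varphi(k)=6k\Phi(k)$.
\end{proof}

Combining this theorem with the bounds of Section~\ref{sec:digraphs} gives the
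Erd\H{o}s--P\'osa property.

\begin{corollary}
\label{cor:EP}
Let $\mD$ range over the unimodular matrices that are not acyclic.
\begin{enumerate}[(i)]
\item There is a function $f$, independent of the dimensions of $\mD$, such that
$\tau(\mD)\le f(\nu(\mD))$.
\item If all loopless digraphs satisfy $\tau\le C\nu^p$, with $C\ge1$ and $p>1$,
then
\[
 \tau(\mD)\le\frac{6C}{1-2^{1-p}}\,\nu(\mD)^p .
\]
In particular, Theorem~\ref{th:cycles}(ii) implies that $f$ can be taken to be a
polynomial.
\item There is a constant $C_1$ such that
$\tau(\mD)\le C_1\,k\,(\log_2(2k))^2\log_2\log_2(4k)$, where $k=\nu^*(\mD)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), apply Theorem~\ref{th:main} with $\mu=\nu$ and
$\varphi(x)=\max_{1\le j\le x}f_0(j)/j$, the maximum being over integers. For
(ii), take $\varphi(x)=Cx^{p-1}$ and sum the geometric series. For (iii), take
$\mu=\nu^*$ and use Theorem~\ref{th:cycles}(iii).
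\end{proof}

Since incidence matrices of digraphs are totally unimodular, (ii) shows that
digraphs and totally unimodular matrices admit exactly the same exponents $p>1$.

\section{Applications to positive spanning sets}
\label{sec:apps}

We now dualize our result to obtain a statement about positive spanning sets. We
then examine the role of unimodularity.

\subsection{Disjoint certificates}

Let $\mD\in\R^{n\times m}$ have full row rank. By Farkas' lemma, $\mD$ is not a
PSS of $\R^n$ if and only if there is a vector $\vy\neq\zero$ with
$\vy^\top\mD\ge\zero^\top$. We call $\vy$ a \emph{certificate}, and define its
\emph{support} as the nonempty set of columns $\vd$ with $\vy^\top\vd>0$.

\begin{definition}[Deficiency]
The \emph{deficiency} $\delta(\mD)$ is the least number of columns of $\mD$ whose
negatives must be appended to $\mD$ in order to obtain a PSS of $\R^n$.
\end{definition}

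If $\mD$ has $k$ certificates with disjoint supports, then $\delta(\mD)\ge k$,
because the chosen columns must meet each support. For unimodular matrices, this
lower bound has a converse that does not depend on $n$ or $m$.

\begin{theorem}
\label{th:pss}
Let $\mD$ be a unimodular matrix of full row rank that is not a PSS. Let $k$ be
the largest number of certificates with pairwise disjoint supports, and let $f$ be
as in Corollary~\ref{cor:EP}. Then
\[
 k\;\le\;\delta(\mD)\;\le\;f(k).
\]
Moreover, if every column lies in the span of the others, then $\delta(\mD)$ is
also the least number of columns that must be negated to turn $\mD$ into a PSS.
\end{theorem}
\begin{proof}
Let $\mD^*$ be a matrix whose dependencies form the row space of $\mD$. It is
unimodular by Proposition~\ref{prop:facts}(iii). Its nonzero nonnegative
dependencies are the vectors $\mD^\top\vy$ with $\vy$ a certificate, so
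$k=\nu(\mD^*)$.

Appending the negatives of the columns indexed by $\cF$ gives a PSS exactly when
no certificate is orthogonal to all these columns. This means that $\cF$ is a
feedback set of $\mD^*$. Hence $\delta(\mD)=\tau(\mD^*)$, and
Corollary~\ref{cor:EP} applies.

For the last statement, we adapt the usual argument for feedback arc sets. If
negating a set of columns gives a PSS, then so does appending their negatives.
Conversely, let $\cF$ be a minimum feedback set of $\mD^*$. By Gordan's lemma, some
linear form is positive on all columns of $\mD^*$ outside $\cF$. By minimality,
each column in $\cF$ lies in a positive circuit that contains no other column of
$\cF$. Our additional assumption says that $\mD^*$ has no zero column, so this
circuit has at least two columns. The linear form is therefore negative on $\cF$.

Negating the columns in $\cF$ thus makes $\mD^*$ acyclic. After the same operation,
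$\mD$ has no certificate, and is a PSS.
\end{proof}

\subsection{Beyond unimodular matrices}

Unimodularity asks that elementary dependencies have entries in $\{0,\pm1\}$, up
to scaling. Allowing the entries $\pm2$ already destroys our conclusions.

\begin{proposition}
\label{prop:sharp}
Let $n\ge4$, and let $\mN$ have columns $\ve_u+\ve_v$ for $1\le u<v\le n$. Let
$\mN^*$ be a matrix whose dependencies form the row space of $\mN$. The elementary
dependencies of $\mN$ and $\mN^*$ are multiples of vectors with entries in
$\{0,\pm1,\pm2\}$. However, $\mN$ has no three certificates with pairwise disjoint
supports, while $\delta(\mN)\ge n/2$. Equivalently,
\[
 \nu(\mN^*)\le2\qquad\text{and}\qquad\tau(\mN^*)\ge n/2 .
\]
\end{proposition}
\begin{proof}
The matrix $\mN$ has full row rank, and we identify its columns with the edges of
$K_n$. Its elementary dependencies are well known. They are supported on an even
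cycle, or on two odd cycles joined by a possibly trivial path. Their entries are
$\pm1$ on the cycles and $\pm2$ on the path.

If $\mN^\top\vy$ has minimal support, then $\vy$ is determined up to scaling by
equations of the form $y_u=-y_v$. It is thus a multiple of a vector with entries
in $\{0,\pm1\}$, which proves the claim on the dependencies of $\mN^*$.

Each $\ve_u$ is a certificate, and each column lies in the supports of two of
them. Hence $\delta(\mN)\ge n/2$.

Given a certificate $\vy$, choose a \emph{center} $u$ that maximizes $y_u$. Then
$y_u>0$. At most one coordinate of $\vy$ is negative, so the support contains all
edges at $u$ except possibly one. Since $n\ge4$, certificates with disjoint
supports have distinct centers.

Suppose that three certificates have pairwise disjoint supports, with centers
$u,v,w$. The edge $uv$ is missing from one of the first two supports, say from
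that of the certificate $\vy$ with center $u$. Then $y_v=-y_u$, which forces all
other coordinates to equal $y_u$. The support of $\vy$ therefore contains every
edge that avoids $v$. But the support of the third certificate contains at least
$n-3\ge1$ such edges, a contradiction.
\end{proof}

In this example, $\nu^*(\mN^*)\ge n/2$, so fractional packings still detect the
large feedback number. For arbitrary matrices, even they do not.

\begin{example}
Consider the columns $(-1)^i(1,i,\dots,i^{n-1})^\top$ for $1\le i\le n+2k-1$. Every
open half-space with the origin on its boundary contains at least $k$ of
them~\cite{Gale}, so $\tau\ge k$. Any $n$ columns are independent, so every
positive circuit has $n+1$ columns. Hence $\nu^*\le(n+2k-1)/(n+1)<2$ whenever
$n\ge2k-1$.
\end{example}

\section{Conclusion}

We have shown that, for totally unimodular matrices, disjoint positive circuits
control the distance to acyclicity, independently of the dimensions. When the
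matrix has full row rank, disjoint Farkas certificates likewise control the
distance to the positive spanning property. In both cases, the bounds are those
of digraphs up to a logarithmic factor.

Several questions remain open. We do not know whether this logarithmic factor is
necessary. The matrices of Proposition~\ref{prop:sharp} have unbounded
subdeterminants, so the Erd\H{o}s--P\'osa property may still hold for integer
matrices with bounded subdeterminants. Finally, it would be interesting to know
whether $\tau$ is bounded in terms of $\nu^*$ whenever the ratios between nonzero
entries of elementary dependencies are bounded.

\end{document}
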